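# Expected versus High-Probability α-Regret in Contextual Combinatorial Bandits with Non-Monotone Convex or Smooth Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

The C²UCB algorithm of Qin, Chen and Zhu learns to recommend sets of items without knowing the reward function. It uses only item scores and an α-approximation oracle, and its α-regret over $n$ rounds is $\tilde O(\sqrt n)$ with high probability. The reward must be monotone in the scores. We study how much of this guarantee survives when the reward is convex or smooth instead.

Fix $\alpha\in[1/2,1)$ and let $d$ be the feature dimension. Suppose that a learner observes scores but not rewards, and guarantees expected α-regret $A\in[d,n]$. We show that on some instance with affine rewards, its α-regret is $\Omega(n\sqrt{d/A})$ with constant probability. For fixed $d$, expected regret $\sqrt n$ therefore forces deviations of order $n^{3/4}$, and no high-probability bound is better than $n^{2/3}$.

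We match this trade-off up to logarithmic factors for $d\sqrt n\le A\le d^{1/3}n^{2/3}$, with one oracle call per round. If rewards are also observed, we obtain $\tilde O(d\sqrt n)$ with high probability. The upper bounds assume Lipschitz rewards whose true values are bounded, independent scores, and contexts fixed in advance.

## 1 Introduction

In a contextual combinatorial bandit, a learner repeatedly chooses a set of arms, called a *super arm*, and sees a noisy score for each arm in it. In recommendation, the arms are items, the scores are ratings, and the reward measures the quality of the whole list. Qin, Chen and Zhu [13] allow this reward to be unknown and hard to optimize. The learner has only an oracle that maps a score vector to a super arm within a factor α of the best.

Their C²UCB algorithm gives the oracle an overestimate of every score. This is safe when higher scores never lower the reward. Simple objectives violate that condition. A bonus for the spread of ratings in a list is convex but not monotone. A soft penalty for missing a target average score is smooth but not monotone. For such rewards the learner does not know in which direction to err.

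Convexity suggests replacing an optimistic estimate by an unbiased one. Indeed, α-regret can be negative, so errors in the two directions may cancel. We show that this works in expectation, and we determine what it costs in the tail. Our contributions are as follows.

(i) We prove a lower bound linking the mean and the tail of α-regret for every learner that, like C²UCB, does not observe rewards. It holds with fixed features, affine rewards and unlimited oracle calls.

(ii) We give an algorithm that attains this trade-off up to logarithmic factors for all *semiconvex* rewards, a class containing convex and smooth ones. It attaches random signs to the bonuses of C²UCB.

(iii) We show that observing rewards removes the trade-off. Even then cancellation is essential: the positive parts of the per-round α-regrets must sum to $\Omega(n^{2/3})$.

For fixed $d$, super arm size and $\alpha\in[1/2,1)$, and under the assumptions of Section 3, the rates are as follows.

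| Reward | Feedback | Expected | High probability | Positive parts |
|---|---|---|---|---|
| monotone [13] | scores | $\tilde O(\sqrt n)$ | $\tilde O(\sqrt n)$ | $\tilde O(\sqrt n)$ |
| semiconvex | scores | $\tilde O(\sqrt n)$ | $\tilde\Theta(n^{2/3})$ | $\Omega(n^{2/3})$ |
| semiconvex | scores and rewards | $\tilde O(\sqrt n)$ | $\tilde O(\sqrt n)$ | $\Omega(n^{2/3})$ |

No single learner attains both of the first two rates in the middle row.

## 2 Related Work

Monotone rewards with approximation oracles were studied by Chen et al. [5] without features and by Qin et al. [13] with features. Oetomo et al. [11] repaired a determinant step in the latter analysis. Takemura et al. [14] obtained near-optimal dependence on the dimension and the super arm size, again for monotone rewards.

The closest work concerns Thompson sampling. Wang and Chen [15] showed that it needs no monotonicity when the oracle is exact, but can have linear α-regret with an approximation oracle. Perrault [12] obtained positive results for approximation oracles built from exactly solvable subproblems. Abeille and Lazaric [2] used convexity to analyze linear Thompson sampling with exact maximization. Our algorithms use an arbitrary approximation oracle as a black box, and our lower bounds are not tied to one algorithm. Harada et al. [8] go beyond monotonicity in the different setting of stochastic optimization with semi-bandit feedback.

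Several of our tools are borrowed:

- Turning a bound on expected regret into a lower bound on the tail follows Gerchinovitz and Lattimore [7]. In their setting the two scales differ by logarithmic factors, whereas here they differ polynomially.
- Costly informative actions are the usual source of $n^{2/3}$ rates in partial monitoring [4].
- Held-out samples are a known remedy for the bias of adaptively collected data [10].
- The Gaussian sign identity in Lemma 5.2 is familiar from work on Grothendieck's inequality [3].
- Section 6 uses online gradient ascent [16] and determinant doubling [1].

## 3 Contextual Combinatorial Bandit without Monotonicity

There are $n\ge2$ rounds and $m$ arms. In round $t$ the learner sees features $\mathbf x_t(i)\in\mathbb R^d$ of norm at most 1, and a family $\mathcal S_t$ of super arms of size at most $k$. It plays $S_t\in\mathcal S_t$ and sees the scores $r_t(i)\in[0,1]$ for $i\in S_t$.

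The scores of a round are independent of each other and of everything before. Their means are $r_t^*(i)=\theta_*^T\mathbf x_t(i)$, where $\|\theta_*\|_2\le B$ for a known $B\ge1$.

The reward function $f_t(\mathbf r,S)$ is unknown and is defined for all $\mathbf r\in\mathbb R^m$. As in [13], it may change with the features. We assume $f_t(\mathbf r_t^*,S)\in[0,1]$. Write $\|\mathbf r\|_S^2=\sum_{i\in S}r(i)^2$. We keep one assumption of [13] and replace the other.

**Lipschitz continuity.** $|f_t(\mathbf r,S)-f_t(\mathbf r',S)|\le\|\mathbf r-\mathbf r'\|_S$.

**Semiconvexity.** The function $\mathbf r\mapsto f_t(\mathbf r,S)+\frac12\|\mathbf r\|_S^2$ is convex.

The second condition holds if the reward is convex or has a 1-Lipschitz gradient. Other constants are handled by rescaling $f_t$.

The oracle is a measurable map $\mathcal O_t:\mathbb R^m\to\mathcal S_t$ satisfying
$$f_t(\mathbf r,\mathcal O_t(\mathbf r))\ge\alpha\max_{S\in\mathcal S_t}f_t(\mathbf r,S).$$
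The features, families, rewards, oracles and score distributions are fixed before play begins. Let $S_t^*$ maximize $f_t(\mathbf r_t^*,\cdot)$, with value $\mathrm{opt}_t$. The α-regret is
$$\mathrm{Reg}=\sum_{t=1}^n\mathrm{Reg}_t,\qquad \mathrm{Reg}_t=\alpha\,\mathrm{opt}_t-f_t(\mathbf r_t^*,S_t).$$

A *score-only* learner sees the features, the families, the oracle's answers and the scores of played arms. This is the usual semi-bandit feedback, and it is all that C²UCB uses. A *reward-aware* learner also sees a reward $R_t\in[0,1]$. Given the past and the learner's random choices in round $t$, its mean is $f_t(\mathbf r_t^*,S_t)$.

## 4 Lower Bounds on α-Regret

Call an instance *affine* if $k=2$, $B=\sqrt d$, and every $f_t(\cdot,S)$ is affine. Throughout this section $\alpha\in[1/2,1)$, and learners may call the oracle any number of times.

**Theorem 4.1.** *Suppose that a score-only learner has $\mathbb E\,\mathrm{Reg}\le A$ on all affine instances of dimension $d$ and horizon $n$, where $A\ge1$. For every $\varepsilon\in[1/n,1/16]$, there is such an instance, with fixed features and a fixed reward function, on which*
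$$\Pr\left[\mathrm{Reg}\ge\frac{(1-\alpha)n\varepsilon}{8}\right]\ge\frac18\exp\left(-\frac{70A\varepsilon^2}{d}\right).$$

**Corollary 4.1.** *Let $n\ge256d/(1-\alpha)$.*

*(a) If $d\le A\le n$ in Theorem 4.1, then on some affine instance $\mathrm{Reg}\ge\frac{1-\alpha}{128}\,n\sqrt{d/A}$ with probability at least $1/11$.*

*(b) If a score-only learner has $\Pr[\mathrm{Reg}\le U]\ge1-1/n$ on all affine instances, then $U\ge\frac1{32}(1-\alpha)^{2/3}d^{1/3}n^{2/3}$.*

The proof in [13] bounds each $\mathrm{Reg}_t$ by a nonnegative quantity. It therefore also bounds $\sum_t(\mathrm{Reg}_t)_+$, the notion of regret used in [12]. This stronger conclusion fails for affine rewards even if rewards are observed.

**Theorem 4.2.** *Let $n\ge256d/(1-\alpha)$. For every reward-aware learner there is an affine instance with*
$$\mathbb E\sum_{t=1}^n(\mathrm{Reg}_t)_+\ge\tfrac1{512}(1-\alpha)^{2/3}d^{1/3}n^{2/3}.$$

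### 4.1 Proof of Theorem 4.1

We construct many reward functions that share one oracle. The oracle's answer records the query, and the α-regret of that answer is essentially the signed error in one coordinate of the query.

Put $\eta=1-\alpha$ and $\gamma=1/(4n)$. There are $d$ *probe* arms, where probe $j$ has feature $\mathbf e_j$ and a Bernoulli score. All other arms have feature $\mathbf 0$ and score 0. They are:

- sixteen *keys* $\kappa$;
- two *tags*, $+$ and $-$;
- one *label* for each $\mathbf y\in(\gamma\mathbb Z\cap[-\frac14,\frac14])^d$.

A super arm is a single label, a probe with a key, or a probe with a tag. The large number of arms is inessential. Encoding labels as subsets of $O(d\log n)$ arms gives $k,m=O(d\log n)$ with the same proofs.

For a score vector $\mathbf r$, let $\xi_j=r(j)-\frac12$ for each probe $j$. A reward function is specified by a probe $j^\circ$, a key $\kappa^\circ$ and a sign $s\in\{-1,1\}$. With $S^\circ=\{j^\circ,\kappa^\circ\}$, define
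$$
\begin{aligned}
f(\mathbf r,S^\circ)&=\tfrac12+\eta s\,\xi_{j^\circ},\\
f(\mathbf r,\{j,\kappa\})&=0\quad\text{for all other probe–key pairs},\\
f(\mathbf r,\{j,\pm\})&=\tfrac\alpha4\pm\xi_j,\\
f(\mathbf r,\{\mathbf y\})&=\alpha\left(\tfrac12+\eta s\,y_{j^\circ}+\eta\gamma\right).
\end{aligned}
$$
These functions are affine and satisfy the Lipschitz condition. We use $\theta_*\in\{\frac12,\frac12+\varepsilon\}^d$, so all true rewards lie in $[0,1]$.

If $\|\xi\|_\infty\le\frac14$, the oracle returns a label with $\|\mathbf y-\xi\|_\infty\le\gamma$. Otherwise it returns a best probe–tag pair. Ties are broken by a fixed rule, so the oracle does not depend on $(j^\circ,\kappa^\circ,s)$.

**Lemma 4.1.** *This map is an α-approximation oracle for every $(j^\circ,\kappa^\circ,s)$.*

*Proof.* Suppose first that it returns $\mathbf y$. Since $sy_{j^\circ}+\gamma\ge s\xi_{j^\circ}$, we have $f(\mathbf r,\{\mathbf y\})/\alpha\ge f(\mathbf r,S^\circ)$. Also
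$$f(\mathbf r,\{\mathbf y\})/\alpha\ge\tfrac{1+\alpha}4+\eta\gamma.$$
Probe–tag pairs have value at most $\frac{1+\alpha}4$. Labels have value at most $\frac{\alpha(3-\alpha)}4+\eta\gamma$, and $\alpha(3-\alpha)\le1+\alpha$. This settles the first case.

Now let $b=\|\xi\|_\infty>\frac14$. The answer has value $\frac\alpha4+b\ge\frac\alpha2$, while every label has value at most $\alpha(1+\eta)/2\le\frac12$. Finally, $1-\alpha\eta\ge\alpha$ gives
$$\tfrac\alpha4+b\ge\alpha\left(\tfrac12+\eta b\right)\ge\alpha f(\mathbf r,S^\circ).\qquad∎$$

Let $\mathbf y_t$ be the label played in round $t$, with $\mathbf y_t=\mathbf 0$ if a probe is played. Put $\Delta=\theta_*(j^\circ)-\frac12$. From $\mathrm{opt}_t\ge\frac12+\eta s\Delta$, $\alpha\ge\frac12$ and $\varepsilon\le\frac1{16}$, checking each type of super arm gives
$$
\mathrm{Reg}_t\ge\alpha\eta\big(s(\Delta-y_{t,j^\circ})-\gamma\big)+\tfrac1{16}\mathbf 1\{\text{a probe is played}\}-\tfrac12\mathbf 1\{S_t=S^\circ\}.\tag{4.1}
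$$
Let $N_j$ count the plays of probe $j$, let $N=\sum_jN_j$, and let $N^\circ$ count the plays of $S^\circ$. With $Z=\frac1n\sum_ty_{t,j^\circ}$, summing gives
$$
\mathrm{Reg}\ge\alpha\eta\left(ns(\Delta-Z)-\tfrac14\right)+\frac N{16}-\frac{N^\circ}2.\tag{4.2}
$$

*Proof of Theorem 4.1.* The oracle is common to all these instances. Hence the law of a score-only learner's actions depends only on $\theta_*$. Let $P_0$ be the law of the interaction for $\theta_*=(\frac12,\dots,\frac12)$.

First we bound the amount of exploration. Fix any $j^\circ$, take expectations in (4.2) under $P_0$, and average over $s$ and $\kappa^\circ$. The term containing $s$ vanishes, and $N^\circ$ averages to at most $N/16$. Thus $A\ge\mathbb E_0N/32-1/16$, so $\mathbb E_0N\le34A$.

Now choose $j^\circ$ with $\mathbb E_0N_{j^\circ}\le34A/d$. Let $P_1$ be the law when that coordinate of $\theta_*$ is raised by $\varepsilon$. By the chain rule,
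$$\mathrm{KL}(P_0\|P_1)=-\tfrac12\log(1-4\varepsilon^2)\,\mathbb E_0N_{j^\circ}\le70A\varepsilon^2/d.$$
The Bretagnolle–Huber inequality [9, Theorem 14.2] gives
$$P_0(Z>\varepsilon/2)+P_1(Z\le\varepsilon/2)\ge\tfrac12e^{-\mathrm{KL}(P_0\|P_1)}.$$
If the first term is larger, use $P_0$ and $s=-1$. Otherwise use $P_1$ and $s=1$. In either case the event $E=\{s(\Delta-Z)\ge\varepsilon/2\}$ has probability at least $\frac14e^{-70A\varepsilon^2/d}$.

On every trajectory, at least half of the sixteen choices of $\kappa^\circ$ give $N^\circ\le N/8$. So for some fixed key, the event $E\cap\{N^\circ\le N/8\}$ has at least half the probability of $E$. On this event, (4.2) and $n\varepsilon\ge1$ give
$$\mathrm{Reg}\ge\alpha\eta\,(n\varepsilon/2-1/4)\ge\eta n\varepsilon/8.\qquad∎$$

*Proof of Corollary 4.1.* For (a), take $\varepsilon=\frac1{16}\sqrt{d/A}$. This is at least $1/n$, and $\frac18e^{-70/256}>\frac1{11}$.

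For (b), the claim is immediate if $U>n/2$. Otherwise put $A=2\max(U,d)\le n$. Since $\mathrm{Reg}\le n$, the expected regret is at most $A$. Part (a) then gives $U\ge\frac{\eta n}{128}\sqrt{d/A}$. If $U\le d$, this contradicts $\eta n\ge256d$. Hence $A=2U$, and rearranging proves the claim. ∎

### 4.2 Proof of Theorem 4.2

Use the same construction with $\varepsilon=\frac1{16}(d/(\eta n))^{1/3}$, so that $2/n\le\varepsilon\le1/16$. Draw $\mathbf b\in\{0,1\}^d$ uniformly and set $\theta_*(j)=\frac12+\varepsilon b_j$.

Draw a uniform triple $(j^\circ,\kappa^\circ,s)$ independently for each round. An unplayable arm with feature $(t/n)\mathbf e_1$ makes the changing reward a function of the features. Let $R_t$ be Bernoulli and conditionally independent of the scores. We may reveal each triple after its round, since the learner is free to ignore it.

Let $\Psi$ be the expectation of $\sum_t(\mathrm{Reg}_t)_+$ under this prior. A probe round misses $S^\circ$ with probability at least $15/16$, and then costs at least $\frac1{16}-\frac\varepsilon4\ge\frac3{64}$. Its expected positive regret is thus at least $1/32$. Hence $\mathbb EN\le32\Psi$.

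For a label round, averaging (4.1) over the triple gives
$$
\mathbb E[(\mathrm{Reg}_t)_+\mid\mathbf b,S_t]\ge\frac{\alpha\eta}2\Big(\frac1d\sum_j|\varepsilon b_j-y_{t,j}|-\gamma\Big).\tag{4.3}
$$
This also holds for probe rounds, where the right side is below $1/32$.

Flipping $b_j$ affects the feedback only when probe $j$ is played. The score has mean in $[\frac12,\frac9{16}]$, and any affected reward has mean in $[\frac1{16},\frac9{16}]$. Each mean changes by at most $\varepsilon$. The bound $\mathrm{kl}(p,q)\le(p-q)^2/(q(1-q))$ shows that the total divergence is at most $22\varepsilon^2\mathbb E_{\mathbf b}N_j$. By Pinsker's and Jensen's inequalities, the total variation distance averaged over $\mathbf b$ and $j$ is
$$\tau\le\sqrt{352\varepsilon^2\Psi/d}.$$

Suppose $\Psi\le d/(1408\varepsilon^2)$, so that $\tau\le\frac12$. Since $|y|+|\varepsilon-y|\ge\varepsilon$, pairing each $\mathbf b$ with its flip gives
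$$\frac1d\sum_j\mathbb E|\varepsilon b_j-y_{t,j}|\ge\frac{\varepsilon(1-\tau)}2\ge\frac\varepsilon4.$$
Summing (4.3) yields $\Psi\ge\alpha\eta(n\varepsilon-1)/8\ge\eta n\varepsilon/32$. In all cases, therefore,
$$\Psi\ge\min\left\{\frac d{1408\varepsilon^2},\frac{\eta n\varepsilon}{32}\right\}=\frac{\eta^{2/3}d^{1/3}n^{2/3}}{512}.$$
Some instance in the support of the prior attains this bound. ∎

## 5 Algorithm and α-Regret Analysis

We now match Theorem 4.1. The queries must be unbiased on the optimal super arm, which may never be played, and accurate on the super arms that are played. Refitting on all collected data gives accuracy but introduces bias.

Our algorithm keeps two data sets. The first determines a random pair of queries, obtained by attaching signs to confidence bonuses. The second influences only the choice within the pair, and only in rounds whose data are discarded. Both queries are also used in rounds whose data are kept, which preserves accuracy.

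For $\delta\in(0,1/n]$, set
$$\ell=\log\frac{2nkB}\delta,\quad\lambda=\frac1{(nB)^2},\quad\beta=2\sqrt{d\ell},\quad L=\sqrt{2\ell},\quad M=8\ell\sqrt{\pi d}.$$
A data set of pairs $(\mathbf x,r)$ has matrix $\mathbf V=\lambda\mathbf I+\sum\mathbf x\mathbf x^T$ and estimate $\hat\theta=\mathbf V^{-1}\sum r\mathbf x$. For positive definite $\mathbf W$, write $\|\mathbf x\|_{\mathbf W}^2=\mathbf x^T\mathbf W\mathbf x$. In round $t$, define the *width* and the *signed query* by
$$
\begin{aligned}
\omega(S;\mathbf W)&=\Big(\sum_{i\in S}\|\mathbf x_t(i)\|_{\mathbf W}^2\Big)^{1/2},\\
r^{\mathbf g,\sigma}(i)&=\bar\theta^T\mathbf x_t(i)+\sigma M\|\mathbf x_t(i)\|_{\mathbf W}\,\mathrm{sgn}\big(\mathbf g^T\mathbf W^{1/2}\mathbf x_t(i)\big).
\end{aligned}
$$
Here $\bar\theta$ is a center, $\mathbf g\in\mathbb R^d$ and $\sigma=\pm1$. Let $\mathrm{clip}$ denote truncation to $[-1,1]$, and put
$$p_{\mathbf q}(\sigma\mid\mathbf g)=\tfrac12+\tfrac\sigma4\,\mathrm{clip}(\mathbf g^T\mathbf q/L)\in[\tfrac14,\tfrac34].$$

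**Algorithm 1** (signed bonuses with held-out data). The input is $u\in(0,1]$. Start with empty data sets $D_1,D_2$, whose matrices and estimates are denoted $\mathbf V_a,\hat\theta_a$. In each round:

1. If $\omega(S;\mathbf V_a^{-1})>u$ for some $a\in\{1,2\}$ and $S\in\mathcal S_t$, choose such a pair by a fixed rule based on the widths. Play $S$, store its data in $D_a$, and end the round. Call this round *forced*.
2. Set $\bar\theta=\hat\theta_1$, $\mathbf W=\mathbf V_1^{-1}+\mathbf V_2^{-1}$ and $\mathbf q=\mathbf W^{-1/2}(\hat\theta_2-\hat\theta_1)/(2\beta)$.
3. Independently draw $\mathbf g\sim N(0,\mathbf I_d)$ and $a_t\in\{0,1,2\}$, the latter with probabilities $\frac12,\frac14,\frac14$.
4. If $a_t\ne0$, draw $\sigma=\pm1$ uniformly. Otherwise draw it with mean $\mathrm{clip}(\mathbf g^T\mathbf q/L)$.
5. Play $\mathcal O_t(\mathbf r^{\mathbf g,\sigma})$. Store the data in $D_{a_t}$ if $a_t\neq0$, and discard them otherwise.

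Averaged over $a_t$, the sign has law $p_{\mathbf q}(\cdot\mid\mathbf g)$. A round takes $O(d^3+md^2)$ arithmetic operations, at most one oracle call, and two linear maximizations over $\mathcal S_t$ for step 1. Under a cardinality constraint, these maximizations are top-$k$ selections.

**Theorem 5.1.** *Let $\alpha\in(0,1]$, $A\ge d\sqrt n$ and $u=\sqrt{d/A}$. Under the assumptions of Section 3, the score-only Algorithm 1 has $\mathbb E\,\mathrm{Reg}\le O(A\ell^2)$. With probability at least $1-6\delta$,*
$$\mathrm{Reg}\le O\big(A\ell^2+n\sqrt{d\ell/A}\big).$$
*The constants are absolute.*

For $A\le d^{1/3}n^{2/3}$ we have $A\le n\sqrt{d/A}$. Thus, for fixed $\alpha\in[1/2,1)$, Theorem 5.1 matches Corollary 4.1(a) up to logarithmic factors throughout $d\sqrt n\le A\le d^{1/3}n^{2/3}$. This range is nonempty when $n\ge d^4$, and its upper end matches Corollary 4.1(b).

### 5.1 Proof of Theorem 5.1

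We first record two standard facts.

**Lemma 5.1.** *Suppose that the decision to store a round in a data set is made before its scores are seen.*

*(a) With probability at least $1-\delta$, we have $\|\hat\theta-\theta_*\|_{\mathbf V}\le\beta$ at all times.*

*(b) We always have $\log(\det\mathbf V/\lambda^d)\le3d\ell$. Moreover, $\sum\min\{1,\omega(S_t;\mathbf V^{-1})^2\}\le6d\ell$, where the sum is over stored rounds and $\mathbf V$ is taken before the update.*

*Proof.* The AM–GM inequality gives $\det\mathbf V/\lambda^d\le(1+nk/\lambda)^d\le e^{3d\ell}$. Storing $S$ multiplies the determinant by at least $1+\omega(S;\mathbf V^{-1})^2$, because $\det(\mathbf I+\mathbf P)\ge1+\mathrm{tr}\,\mathbf P$ for $\mathbf P\succeq0$ (see [11]). Now (b) follows from $\min(1,x)\le2\log(1+x)$.

The noise is conditionally $\frac12$-sub-Gaussian. By [1, Theorem 2], with probability at least $1-\delta$ we have at all times
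$$\|\hat\theta-\theta_*\|_{\mathbf V}\le\tfrac12\sqrt{\log(\det\mathbf V/\lambda^d)+2\log(1/\delta)}+\sqrt\lambda B\le\beta.\qquad∎$$

Next we state what replaces optimism. Let $\mathbf v_t$ be a subgradient at $\mathbf r_t^*$ of the convex function $f_t(\mathbf r,S_t^*)+\frac12\|\mathbf r-\mathbf r_t^*\|_{S_t^*}^2$. By Lipschitz continuity, $\mathbf v_t$ is supported on $S_t^*$ and has norm at most 1.

For any query $\mathbf r$ and its answer $S=\mathcal O_t(\mathbf r)$, we have $f_t(\mathbf r_t^*,S)\ge\alpha f_t(\mathbf r,S_t^*)-\|\mathbf r-\mathbf r_t^*\|_S$. The subgradient inequality then gives
$$
\alpha\,\mathrm{opt}_t-f_t(\mathbf r_t^*,S)\le\alpha\mathbf v_t^T(\mathbf r_t^*-\mathbf r)+\tfrac12\|\mathbf r-\mathbf r_t^*\|_{S_t^*}^2+\|\mathbf r-\mathbf r_t^*\|_S.\tag{5.1}
$$
Put $\mathbf h_t=\sum_iv_t(i)\mathbf x_t(i)$. This vector is deterministic, and $\|\mathbf h_t\|_{\mathbf W}\le\omega(S_t^*;\mathbf W)$ for every $\mathbf W$ by Cauchy–Schwarz.

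**Lemma 5.2.** *Suppose that $\|\bar\theta-\theta_*\|_{\mathbf W^{-1}}\le\beta$, $\omega(S_t^*;\mathbf W)^2\le2u^2$ and $\|\mathbf q\|_2\le1$. Let $\theta_{\mathbf q}=\bar\theta+2\beta\mathbf W^{1/2}\mathbf q$. Draw $\mathbf g\sim N(0,\mathbf I_d)$ and $\sigma\sim p_{\mathbf q}(\cdot\mid\mathbf g)$, and let $S=\mathcal O_t(\mathbf r^{\mathbf g,\sigma})$. Then*
$$
\mathbb E[\alpha\,\mathrm{opt}_t-f_t(\mathbf r_t^*,S)]\le\alpha\mathbf h_t^T(\theta_*-\theta_{\mathbf q})+2M\,\mathbb E\,\omega(S;\mathbf W)+4M^2u^2+\frac{2\beta}n.
$$

*Proof.* Every coordinate satisfies
$$|r^{\mathbf g,\sigma}(i)-r_t^*(i)|\le(\beta+M)\|\mathbf x_t(i)\|_{\mathbf W}\le2M\|\mathbf x_t(i)\|_{\mathbf W}.$$
So the last two terms of (5.1) sum to at most $4M^2u^2+2M\omega(S;\mathbf W)$.

For the first term, rotational invariance gives, for every $\mathbf z$,
$$\|\mathbf z\|_2\,\mathbb E[(\mathbf g^T\mathbf q)\,\mathrm{sgn}(\mathbf g^T\mathbf z)]=\sqrt{2/\pi}\;\mathbf q^T\mathbf z.$$
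The effect of clipping is controlled by $\mathbb E(|\mathbf g^T\mathbf q|-L)_+\le\sqrt{2/\pi}\,e^{-\ell}$. Also $\mathbb E[\sigma\mid\mathbf g]=\frac12\mathrm{clip}(\mathbf g^T\mathbf q/L)$ and $\frac M{2L}\sqrt{2/\pi}=2\beta$. Taking $\mathbf z=\mathbf W^{1/2}\mathbf x_t(i)$, we obtain
$$\big|\mathbb E\,r^{\mathbf g,\sigma}(i)-\theta_{\mathbf q}^T\mathbf x_t(i)\big|\le2\beta e^{-\ell}\|\mathbf x_t(i)\|_{\mathbf W}.$$
These errors contribute at most $2\beta e^{-\ell}\sqrt2\,u\le2\beta/n$ to the expectation of (5.1). ∎

The next lemma shows that the held-out estimate is almost unbiased, although its data were collected adaptively. In an unforced round let $Y_t=\mathbf h_t^T(\theta_*-\hat\theta_2)$, using the estimate at the start of the round. In a forced round let $Y_t=0$.

**Lemma 5.3.** *For every $t$, we have $\mathbb EY_t\le1/n$ and $\mathbb EY_t^2\le1$. With probability at least $1-\delta$, $Y_t\le2u\sqrt\ell$ for all $t$.*

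*Proof.* Generate three independent copies of the whole table of scores. Read from table $a$ when a round is stored in $D_a$, and from table 0 when it is discarded. The table is chosen before the scores are seen, so the law of the process is unchanged.

Let $\mathcal G$ be generated by table 1 and by all Gaussian vectors, indices $a_t$ and uniform signs. Step 1 uses only $\mathbf V_1$ and $\mathbf V_2$. An unforced stored round uses only these matrices, $\hat\theta_1$, and randomness in $\mathcal G$. By induction, the set of forced rounds and all features in both data sets are $\mathcal G$-measurable. Table 2 is independent of $\mathcal G$.

In an unforced round,
$$Y_t=\lambda\mathbf h_t^T\mathbf V_2^{-1}\theta_*-\sum_{(\mathbf x,r)\in D_2}(\mathbf h_t^T\mathbf V_2^{-1}\mathbf x)(r-\theta_*^T\mathbf x),$$
and $\|\mathbf h_t\|_{\mathbf V_2^{-1}}\le u$. The first term has absolute value at most $u\sqrt\lambda B=u/n$.

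Given $\mathcal G$, the noises in the sum are independent and centered, and each lies in an interval of length 1. Their squared coefficients sum to at most $u^2$. This proves both moment bounds. By Hoeffding's inequality, the sum is below $-u\sqrt\ell$ with probability at most $e^{-2\ell}\le\delta/n$. A union bound completes the proof. ∎

*Proof of Theorem 5.1.* Write $\mathbb E_t$ for expectation given the history before round $t$. Let $\mathcal E_t$ be the event that both estimates then satisfy the bound in Lemma 5.1(a).

Consider an unforced round on $\mathcal E_t$. Since $\mathbf W^{-1}\preceq\mathbf V_a$ for $a=1,2$, we have $\|\bar\theta-\theta_*\|_{\mathbf W^{-1}}\le\beta$ and $\|\mathbf q\|_2\le1$. Also $\omega(S_t^*;\mathbf W)^2\le2u^2$. Hence Lemma 5.2 applies, with $\theta_{\mathbf q}=\hat\theta_2$.

For $a=1,2$, define
$$w_{t,a}=\omega(S_t;\mathbf V_a^{-1})\,\mathbf 1\{t\text{ is unforced and }a_t=a\}\in[0,1].$$
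Given $\mathbf g$, each sign occurs with probability at most $3/4$, and occurs together with $a_t=a$ with probability exactly $1/8$. Thus, in an unforced round,
$$\mathbb E_t\,\omega(S_t;\mathbf W)\le\sum_{a=1}^2\mathbb E_t\,\omega(S_t;\mathbf V_a^{-1})\le6\sum_{a=1}^2\mathbb E_tw_{t,a}.$$
Since $\mathrm{Reg}_t\le1$ always, every round satisfies
$$
\begin{aligned}
\mathbb E_t\mathrm{Reg}_t\le{}&\mathbf 1\{t\text{ is forced}\}+\alpha Y_t+(1+|Y_t|)\mathbf 1_{\mathcal E_t^c}\\
&+12M\sum_{a=1}^2\mathbb E_tw_{t,a}+4M^2u^2+\frac{2\beta}n.
\end{aligned}\tag{5.2}
$$

By Lemma 5.1(b), there are at most $12d\ell/u^2=12A\ell$ forced rounds. The same lemma and Cauchy–Schwarz give $\sum_tw_{t,a}\le\sqrt{6nd\ell}$. Because $A\ge d\sqrt n$,
$$M\sqrt{nd\ell}=O(A\ell^{3/2}),\qquad nM^2u^2=O(nd^2\ell^2/A)=O(A\ell^2).$$

For the expectation, Lemma 5.3 gives $\sum_t\mathbb EY_t\le1$ and
$$\mathbb E[(1+|Y_t|)\mathbf 1_{\mathcal E_t^c}]\le2\sqrt{2\delta}\le3/\sqrt n.$$
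Summing (5.2) yields $\mathbb E\,\mathrm{Reg}\le O(A\ell^2)$.

For the tail, all events $\mathcal E_t$ hold with probability at least $1-2\delta$. With probability at least $1-\delta$, we have $\sum_tY_t\le2nu\sqrt\ell$. By the Azuma–Hoeffding inequality, each of the three sums
$$\sum_t(\mathrm{Reg}_t-\mathbb E_t\mathrm{Reg}_t),\qquad\sum_t(\mathbb E_tw_{t,a}-w_{t,a})\quad(a=1,2)$$
is at most $\sqrt{n\ell}$ with probability at least $1-\delta$. Summing (5.2) on the intersection of these events proves the second claim. ∎

## 6 Learning with Reward Feedback

Lemma 5.2 shows that some vector $\mathbf q$ cancels the linear error exactly, namely the one with $\theta_{\mathbf q}=\theta_*$. A reward-aware learner can compete with this vector by online gradient ascent, without estimating it.

**Algorithm 2** (signed bonuses with reward feedback). Set $u=n^{-1/4}$. Store all data in one data set, with matrix $\mathbf V$ and estimate $\hat\theta$. In each round:

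1. If $t=1$ or $\det\mathbf V>2\det\mathbf W^{-1}$, start an *epoch* by setting $\mathbf W=\mathbf V^{-1}$, $\bar\theta=\hat\theta$ and $\mathbf q=\mathbf 0$.
2. If $\omega(S;\mathbf V^{-1})>u$ for some $S\in\mathcal S_t$, play it and end the round. This round is forced.
3. Draw $\mathbf g_t\sim N(0,\mathbf I_d)$ and $\sigma_t\sim p_{\mathbf q}(\cdot\mid\mathbf g_t)$. Play $\mathcal O_t(\mathbf r^{\mathbf g_t,\sigma_t})$ and observe $R_t$.
4. Put $\mathbf c_t=\sigma_tR_t\mathbf g_t/(4L\,p_{\mathbf q}(\sigma_t\mid\mathbf g_t))$. Replace $\mathbf q$ by the projection of $\mathbf q+\mathbf c_t/\sqrt n$ onto the unit ball.

**Theorem 6.1.** *Let $\alpha\in(0,1]$. Under the assumptions of Section 3, Algorithm 2 has $\mathrm{Reg}\le O(d\ell^2\sqrt n)$ with probability at least $1-7\delta$. The same bound holds in expectation.*

*Proof.* By Lemma 5.1(b), there are at most $6d\ell$ epochs and at most $6d\ell\sqrt n$ forced rounds.

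After step 1, the eigenvalues of $\mathbf W^{1/2}\mathbf V\mathbf W^{1/2}$ are at least 1 and have product at most 2. Hence $\mathbf W\preceq2\mathbf V^{-1}$.

For each epoch, let $\mathbf q^*$ be the projection of $\mathbf W^{-1/2}(\theta_*-\bar\theta)/(2\beta)$ onto the unit ball. It is determined when the epoch starts. If the bound in Lemma 5.1(a) holds at that time, the projection is inactive and $\theta_{\mathbf q^*}=\theta_*$.

Let $\mathbf q_t$ be the vector used in an unforced round $t$. Define
$$w_t=\omega(S_t;\mathbf V^{-1})\in[0,1],\qquad G_t=R_t\left(\frac{p_{\mathbf q^*}(\sigma_t\mid\mathbf g_t)}{p_{\mathbf q_t}(\sigma_t\mid\mathbf g_t)}-1\right)\in[-1,2].$$
Set both to zero in forced rounds. Then $\mathbb E_tG_t$ is the expected reward under $\mathbf q^*$ minus that under $\mathbf q_t$.

Apply Lemma 5.2 to $\mathbf q^*$, and use $p_{\mathbf q^*}\le3p_{\mathbf q_t}$. On the event of Lemma 5.1(a), every unforced round satisfies
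$$\mathbb E_t\mathrm{Reg}_t\le\mathbb E_tG_t+9M\,\mathbb E_tw_t+4M^2u^2+2\beta/n.\tag{6.1}$$

With probability at least $1-2\delta$, both $|\mathbf g_t^T\mathbf q_t|$ and $|\mathbf g_t^T\mathbf q^*|$ are at most $L$ in all unforced rounds. Clipping is then inactive, so $G_t=\mathbf c_t^T(\mathbf q^*-\mathbf q_t)$. If $\mathbf q_t'$ denotes the updated vector, nonexpansiveness of projection gives
$$G_t\le\frac{\sqrt n}2\left(\|\mathbf q_t-\mathbf q^*\|_2^2-\|\mathbf q_t'-\mathbf q^*\|_2^2\right)+\frac{\|\mathbf c_t\|_2^2}{2\sqrt n}.$$

The first term telescopes to at most $\sqrt n/2$ in each epoch. We have $\|\mathbf c_t\|_2\le\|\mathbf g_t\|_2$. A chi-square Chernoff bound gives $\sum_t\|\mathbf g_t\|_2^2\le2nd+4\ell$ with probability at least $1-\delta$. Therefore $\sum_tG_t\le O(d\ell\sqrt n)$. Also $\sum_tw_t\le\sqrt{6nd\ell}$ by Lemma 5.1(b).

Three applications of the Azuma–Hoeffding inequality remove the conditional expectations from the sum of (6.1). Their total failure probability is at most $3\delta$, and their total cost is $O(M\sqrt{n\ell})$. Thus, with probability at least $1-7\delta$,
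$$\mathrm{Reg}\le O\big(d\ell\sqrt n+M\sqrt{nd\ell}+M^2\sqrt n\big)=O(d\ell^2\sqrt n).$$
The bound in expectation follows because $\mathrm{Reg}\le n$ and $\delta\le1/n$. ∎

## 7 Conclusion

For convex or smooth rewards, the $\tilde O(\sqrt n)$ guarantee of C²UCB can be recovered without monotonicity in two ways: in expectation from scores alone, or with high probability from scores and rewards. For fixed $\alpha\in[1/2,1)$, it cannot be recovered with high probability from scores alone, even for affine rewards. Expected α-regret $A$ costs deviations of order $n\sqrt{d/A}$, and this is tight up to logarithmic factors for $d\sqrt n\le A\le d^{1/3}n^{2/3}$. We have not addressed values of $A$ below $d\sqrt n$, nor the sharp dependence on $1-\alpha$.
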